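# When Does Spatial Regression with PDE Penalization Determine the PDE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial regression with PDE penalization builds a smoother from a diffusion-transport-reaction operator. We ask how many operators can produce exactly the same smoother. For smooth coefficients and Dirichlet conditions on a smooth bounded planar domain, the largest possible number depends only on the number of holes. It is infinite if there are no holes, four if there is one hole, and one if there are two or more. In three dimensions the operator is determined if some boundary component has genus at least two, and it need not be if the domain admits a circle action. In both cases of uniqueness, on uniformly elliptic families bounded in $C^\infty$, the coefficients are Hölder functions of the reproducing kernel, with any exponent smaller than one.

**Key words.** penalized regression, identifiability, factorization of fourth order operators, Riccati equation

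**AMS subject classifications.** 35R30, 62G08, 62M30, 30G20

## 1. Introduction

In this work we study an inverse question about spatial regression with PDE penalization (SR-PDE). The method, analyzed by Azzimonti, Nobile, Sangalli, and Secchi [3], estimates a field by least squares with the roughness term $\int_\Omega(Lf-u)^2$, where
$$Lf=-\operatorname{div}(K\nabla f)+b\cdot\nabla f+cf. \tag{1.1}$$
The operator is known in [3] and in the consistency theory of [2]. In later work its parameters are selected from the data and given a physical reading [4, 13]. It is therefore natural to ask whether different operators can give the same estimate for every data set. If they do, no criterion computed from the smoother, such as cross-validation, can separate them. Equivalently, one asks whether $L$ is determined by the covariance of the solution of $Lf=$ white noise, the kind of field used in [8].

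A positive self-adjoint $L$ is recovered from $L^*L$ by taking the square root, so the difficulty comes from the transport term. With constant coefficients on the whole space, $b$ and $-b$ give the same spectral density. Ambiguities of this kind go back to Whittle [15]. On a bounded domain with variable coefficients we find that the answer is topological.

For smooth coefficients and Dirichlet conditions, we prove that on a planar domain with two or more holes the smoother determines $K$, $b$, and $c$. With one hole, at most four operators share a smoother, and four can occur. With no holes, a whole circle of operators can share one. The ambiguity is removed by knowing $b$ at one point in the second case, and at two interior points in the third.

The closest statistical result we know is that of Bolin and Kirchner [5]. They characterize equivalence of the Gaussian measures generated by self-adjoint operators with variable coefficients. Identifiability of directed interactions from a covariance is studied for acyclic structural equations in [9] and for reaction-diffusion systems in [11]. Local families of factorizations of differential operators are studied in [12]. The Riccati equation of section 4 is known in conformal geometry, where it describes the Weyl connections compatible with a Möbius structure [6]. Randall [10] studies it locally, together with a curvature constraint different from the constraint arising here. Our tools are classical: Rellich's identity, the zero count for generalized analytic functions [14], and the prolongation of the conformal Killing equation. To our knowledge, the global count of factorizations $L^*L$ has not been considered before.

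Section 2 formulates the problem, and section 3 computes the invariants of the penalty. Sections 4–6 treat planar domains and section 7 treats three dimensional ones. Section 8 proves stability, and section 9 lists open questions.

## 2. Equivalent penalties

We work in the following setting.

**Assumption 1.** The domain $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is bounded and connected, with $C^\infty$ boundary. The coefficients in (1.1) are real and belong to $C^\infty(\bar\Omega)$, and $K$ is symmetric and positive definite on $\bar\Omega$.

We call $L$ *admissible* if, in addition, $c\ge0$. In that case $L$ and its formal adjoint $L^*$ are isomorphisms from $V_0=H^2(\Omega)\cap H^1_0(\Omega)$ onto $L^2(\Omega)$ [7]. We write $\|\cdot\|$ for the $L^2$-norm and $\nu$ for the outward unit normal.

Fix $\lambda>0$ and a boundary datum $\gamma\in H^{3/2}(\partial\Omega)$. Given an admissible $L$, a forcing term $u\in L^2(\Omega)$, and observations $y_i$ at points $p_i\in\Omega$, the SR-PDE estimator $\hat f$ minimizes
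$$J(f)=\frac1n\sum_{i=1}^n(f(p_i)-y_i)^2+\lambda\|Lf-u\|^2$$
over the functions $f\in H^2(\Omega)$ with trace $\gamma$. Let $f_*$ solve $Lf_*=u$ with trace $\gamma$. Let $G_L$ be the reproducing kernel of $V_0$ with the norm $\|Lf\|$, that is, the integral kernel of $L^{-1}(L^*)^{-1}$.

Two operators, admissible or not, are called *equivalent* if
$$\|L_1f\|=\|L_2f\|\qquad\forall f\in V_0 .$$

**Lemma 1.** *Two models $(L_1,u_1)$ and $(L_2,u_2)$, with admissible operators, give the same estimator for all locations and all observations if and only if $L_1$ and $L_2$ are equivalent and the two functions $f_*$ coincide.*

*Proof.* The penalty equals $\lambda\|L(f-f_*)\|^2$, which proves sufficiency. With a single observation $y$ at $p$,
$$\hat f=f_*+\frac{y-f_*(p)}{G_L(p,p)+\lambda}\,G_L(\cdot,p).$$
The slope in $y$, evaluated at $p$, determines $G_L(p,p)$. The slope then determines $G_L(\cdot,p)$, and the intercept determines $f_*$. Finally, a reproducing kernel determines its norm. ∎

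Thus every admissible operator equivalent to $L_1$ reproduces the estimator of $(L_1,u_1)$, for exactly one forcing term. If $u_1=0$ and $\gamma=0$, that term is zero.

**Remark 1.** Lemma 1 also holds for the areal estimator of [3, section 7]. One observation on a ball determines, in the same way, the average of $G_L(\cdot,p)$ over $p$ in the ball, and the ball may be shrunk to a point.

**Problem 1.** *Find how many admissible operators an equivalence class can contain.*

## 3. Invariants of the penalty

Let $(Db)_{ij}=\partial_jb_i$, and define
$$\begin{aligned}S&=Db\,K+K\,Db^T-(b\cdot\nabla)K+bb^T+(2c-\operatorname{div}b)K,\\ Z&=c^2-\operatorname{div}(K\nabla c+cb).\end{aligned}\tag{3.1}$$

**Lemma 2.** *Two operators are equivalent if and only if they have the same $K$, $S$, and $Z$ in $\Omega$ and the same $b\cdot\nu$ on $\partial\Omega$.*

*Proof.* Put $A=-\operatorname{div}(K\nabla\,\cdot\,)$, and let $f$ be smooth and vanish on $\partial\Omega$. Such functions are dense in $V_0$. Two integrations by parts give Rellich's identity
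$$\begin{aligned}2\int_\Omega Af\;b\cdot\nabla f={}&\int_\Omega\big[Db\,K+K\,Db^T-(b\cdot\nabla)K-(\operatorname{div}b)K\big]\nabla f\cdot\nabla f\\&+\int_{\partial\Omega}(b\cdot\nu)K\nabla f\cdot\nabla f-2(K\nabla f\cdot\nu)(b\cdot\nabla f).\end{aligned}\tag{3.2}$$
Moreover,
$$2\int_\Omega cf\,(Af+b\cdot\nabla f)=\int_\Omega 2cK\nabla f\cdot\nabla f-\operatorname{div}(K\nabla c+cb)f^2 .$$
Since $\nabla f=(\partial_\nu f)\nu$ on $\partial\Omega$, we obtain
$$\|Lf\|^2=\|Af\|^2+\int_\Omega\big(S\nabla f\cdot\nabla f+Zf^2\big)-\int_{\partial\Omega}(b\cdot\nu)(K\nu\cdot\nu)(\partial_\nu f)^2. \tag{3.3}$$
This proves sufficiency.

Conversely, compactly supported functions show that equivalent operators have the same
$$L^*L=A^2-\operatorname{div}(S\nabla\,\cdot\,)+Z. \tag{3.4}$$
The principal symbol $(K\xi\cdot\xi)^2$ determines $K$, and (3.4) then determines $S$ and $Z$. Since $\partial_\nu f$ is arbitrary, (3.3) determines $b\cdot\nu$. ∎

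Let $L_1,L_2$ be equivalent. Put $\beta=b_1-b_2$ and $\eta=(b_1+b_2)/2$, and regard $g=K^{-1}$ as a Riemannian metric. The first three terms of $S$ form the Lie derivative $-\mathcal L_bK$. After lowering indices with $g$, Lemma 2 therefore gives
$$\mathcal L_\beta g+\eta^\flat\otimes\beta^\flat+\beta^\flat\otimes\eta^\flat=\varphi g\ \text{ in }\Omega,\qquad \beta\text{ tangent to }\partial\Omega, \tag{3.5}$$
with $\varphi=\operatorname{div}\beta-2(c_1-c_2)$. In particular, $\beta\equiv0$ implies $L_1=L_2$. With $\varphi$ regarded as an arbitrary function, (3.5) is linear in $\beta$ and independent of coordinates.

Equivalence is also preserved by changes of variables. Given a diffeomorphism $\Phi:\bar\Omega'\to\bar\Omega$ and a smooth $\rho>0$ on $\bar\Omega$, define
$$L'(f\circ\Phi)=|\det D\Phi|^{1/2}\,\big(L(\rho f)\big)\circ\Phi. \tag{3.6}$$
The operator $L'$ has the form (1.1), and $\|L'(f\circ\Phi)\|=\|L(\rho f)\|$. Hence $L\mapsto L'$ is injective and preserves equivalence. The operator $L'$ is admissible exactly when $L\rho\ge0$.

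**Example 1.** Suppose that the circle acts smoothly and nontrivially on $\bar\Omega$, with generator $X$. Choose an invariant metric $g$ by averaging. The Dirichlet integral of $g$ is invariant under the action, so $\int\Delta_gf\,Xf\,dV_g=0$ for $f\in V_0$. Therefore
$$L_\pm=(\det g)^{1/4}(-\Delta_g\pm X)$$
are distinct, admissible, and equivalent. Both have $c=0$.

**Remark 2.** Suppose that some boundary components carry Neumann or Robin conditions instead, and that the PDEs are well posed in $H^2$. Equal estimators still force $K$, $S$, and $Z$ to agree. On such a component the trace of $f$ is arbitrary, and by (3.2) the only boundary term quadratic in its derivatives is $\int(\beta\cdot\nu)K\nabla f\cdot\nabla f$. Rapidly oscillating traces give $\beta\cdot\nu=0$. The operators are thus equivalent in our sense, and all uniqueness statements and upper bounds of sections 4, 5, and 7 remain valid.

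## 4. Planar domains

Let $d=2$, and let $\Omega$ have $k$ holes. We identify vectors with complex numbers and write $z=x_1+ix_2$, $\partial=(\partial_1-i\partial_2)/2$, and $\bar\partial=(\partial_1+i\partial_2)/2$.

There are global isothermal coordinates for $g$, smooth up to the boundary. To obtain them, extend $g$ to a metric on the plane that is Euclidean outside a ball and solve the Beltrami equation [1]. The next lemma is an instance of the zero count for Riemann–Hilbert problems [14, Chapter IV], and we include its proof.

**Lemma 3.** *Let $\eta$ be any smooth vector field and let $\beta\not\equiv0$ be a smooth solution of (3.5). Then $\beta$ has finitely many zeros in $\bar\Omega$, each of finite order. The numbers $N_i$ of interior zeros and $N_b$ of boundary zeros, counted with their orders, satisfy*
$$2N_i+N_b=2(1-k).$$

*Proof.* In coordinates where $g=\kappa|dz|^2$, the trace-free part of (3.5) reads
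$$\bar\partial\beta+\tfrac12\kappa\eta\beta=0. \tag{4.1}$$
The Cauchy transform gives $\omega\in C^\infty(\bar\Omega)$ with $\bar\partial\omega=\kappa\eta/2$, and $e^\omega\beta$ is holomorphic. Interior zeros are therefore isolated and have positive index equal to their order.

Let $\tau$ be the unit tangent, so that $\beta/\tau$ is real on $\partial\Omega$. Near a boundary point, straighten the boundary conformally. Choose a holomorphic function $h$, smooth up to the boundary, with $\operatorname{Im}h=\arg\tau+\operatorname{Im}\omega$ on a boundary segment. Then $e^{\omega-h}\beta$ is real on the segment and extends by reflection. So boundary zeros are also isolated and of finite order.

Apply the argument principle, with small indentations around the boundary zeros. Along the remaining boundary arcs $\beta$ turns as $\tau$ does, which contributes $2\pi(1-k)$ in the limit. An indentation at a zero of order $j$ contributes $-\pi j$. Hence $2\pi N_i=2\pi(1-k)-\pi N_b$. ∎

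**Theorem 1.** *Under Assumption 1, let $\Omega\subset\mathbb R^2$ have $k$ holes.*

(a) *If $k\ge2$, equivalent operators are equal.*

(b) *If $k=1$, equivalent operators whose transport fields agree at one point of $\bar\Omega$ are equal.*

(c) *If $k=0$, equivalent operators whose transport fields agree at two interior points, or at three boundary points, are equal.*

(d) *An equivalence class contains at most two operators with a given reaction coefficient.*

*Proof.* In cases (a)–(c), a nonzero $\beta$ would contradict Lemma 3. For (d), formula (3.1) gives
$$\operatorname{tr}(K^{-1}S)=K^{-1}b\cdot b-b\cdot\nabla\log\det K+4c .$$
If $c$ and $b\cdot\nu$ are given, this leaves at most two values for $b$ at each boundary point. Among three distinct operators, some pair would have $\beta=0$ at infinitely many boundary points. This contradicts Lemma 3. ∎

By Example 1, the bound in (d) is attained whenever $k\le1$. One interior point is not enough in (c), since any interior point is fixed by some circle action.

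For the finer count we need the invariant $Z$, which has not been used so far. By (3.6), with isothermal coordinates and a suitable $\rho$, any equivalence class can be transformed into one with $K=I$. The sign of $c$ may be lost in this step.

**Lemma 4.** *Let $K=I$, $Q=S_{11}-S_{22}+2iS_{12}$, and $T=\operatorname{tr}S$. Then*
$$Q=4\bar\partial b+b^2,\qquad T=4c+|b|^2,\qquad Z=E(b)+\frac{|Q|^2+T^2}{16}-\frac{\Delta T}4, \tag{4.2}$$
*where*
$$E(b)=|\partial b|^2-\frac T8|b|^2-\frac14\operatorname{div}(Tb)+\frac12\operatorname{Re}(\bar b\,\partial Q). \tag{4.3}$$

*Proof.* The first two formulas restate (3.1). Substituting $c=(T-|b|^2)/4$ gives
$$Z=\frac{(T-|b|^2)^2}{16}-\frac{\Delta T}4-\frac{\operatorname{div}(Tb)}4+\frac{\Delta|b|^2}4+\frac{\operatorname{div}(|b|^2b)}4 .$$
We use $\operatorname{div}v=2\operatorname{Re}\partial v$, $\bar\partial b=(Q-b^2)/4$, and $\partial\bar\partial b=\partial Q/4-b\,\partial b/2$. They yield
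$$\begin{aligned}\tfrac14\Delta|b|^2&=|\partial b|^2+\tfrac1{16}|Q-b^2|^2+\tfrac12\operatorname{Re}(\bar b\,\partial Q)-|b|^2\operatorname{Re}\partial b,\\ \tfrac14\operatorname{div}(|b|^2b)&=|b|^2\operatorname{Re}\partial b+\tfrac18\operatorname{Re}(\bar Qb^2)-\tfrac18|b|^4 .\end{aligned}$$
In the sum, the terms in $|b|^4$, $\operatorname{Re}(\bar Qb^2)$, and $|b|^2\operatorname{Re}\partial b$ cancel. ∎

Thus, when $K=I$, two operators are equivalent exactly when they have the same $Q$, $T$, $E(b)$, and $b\cdot\nu$.

## 5. Domains with one hole

The cancellation in Lemma 4 makes $E$ quadratic in $b$. This limits the size of a class.

**Theorem 2.** *Under Assumption 1, let $\Omega\subset\mathbb R^2$ have exactly one hole. Every equivalence class contains at most four operators, and some class contains four admissible operators.*

*Proof.* For the upper bound we may take $K=I$. Suppose that $b_0,\dots,b_4$ are the transport fields of five distinct equivalent operators. By Theorem 1(b), their differences vanish nowhere on $\bar\Omega$. By (4.2), the functions $v_j=1/(b_j-b_0)$, $j=1,\dots,4$, satisfy
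$$4\bar\partial v=2b_0v+1\ \text{ in }\Omega,\qquad \tau v\in\mathbb R\ \text{ on }\partial\Omega. \tag{5.1}$$

The function $\omega=v_2-v_1$ has no zeros. Each quotient $(v_j-v_1)/\omega$ is holomorphic and real on $\partial\Omega$, hence a real constant $s_j$. These four constants are distinct. Moreover, $v^s=v_1+s\omega$ satisfies (5.1) for every real $s$.

Keep $Q$ and $T$ fixed. By (4.3), the expression $|v|^4\big(E(b_0+1/v)-E(b_0)\big)$ equals
$$\Pi(v)=|\partial v|^2+\operatorname{Re}(\Lambda_1\bar v^2\partial v)-\frac T8|v|^2+|v|^2\operatorname{Re}(\Lambda_2\bar v),$$
where the smooth functions $\Lambda_1,\Lambda_2$ do not depend on $v$. At each point of $\bar\Omega$, $\Pi(v^s)$ is a polynomial in $s$ of degree at most three. It vanishes at $s_1,\dots,s_4$, so it vanishes for every $s$.

The function $-v_1/\omega$ is real on $\partial\Omega$. Let $s$ be its maximum there, attained at $x_0$. At $x_0$, both $v^s$ and its tangential derivative $\tau\partial v^s+\bar\tau\bar\partial v^s$ vanish. By (5.1), $|\partial v^s(x_0)|=|\bar\partial v^s(x_0)|=1/4$. Hence $\Pi(v^s)(x_0)=1/16$, a contradiction.

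We now construct four equivalent operators. Let $\phi$ solve
$$\phi''+\tfrac12\sinh2\phi=0,\qquad \phi(0)=\varepsilon>0,\qquad\phi'(0)=0,$$
and let $x_*$ be the first positive zero of $\phi'$. As $\varepsilon\to0$, $x_*\to\pi$ and $\phi,\phi'\to0$ uniformly. On the flat cylinder $[0,x_*]\times\mathbb R/2\pi\mathbb Z$, where sections 2 and 3 apply unchanged, consider
$$L=-\Delta+\psi'\partial_1\pm e^{-\psi}\partial_2+\tfrac14\big(\psi'^2-e^{-2\psi}\big),\qquad \psi=\phi(x_1)\ \text{ or }\ \psi=-\phi(x_1).$$
These are four distinct operators, all with $b\cdot\nu=0$. Write $C=\cosh2\psi$ and $H=\sinh 2\psi$. Using $\psi''=-H/2$ in (3.1), we find
$$S_{11}=\tfrac12(3\psi'^2-C),\qquad S_{22}=\tfrac12(\psi'^2+C),\qquad S_{12}=0 .$$
Also $c=\frac14(\psi'^2-C+H)$ and $c'+c\psi'=\frac14\psi'(\psi'^2+C-2H)$. Therefore
$$Z=c^2-(c'+c\psi')'=\tfrac1{16}(\psi'^2-C)^2-\tfrac3{16}H^2+C\psi'^2 .$$
All these expressions are even in $\psi$ and independent of the sign $\pm$. By Lemma 2 the four operators are equivalent.

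For small $\varepsilon$, the function $\rho=\cos\frac23(x_1-x_*/2)$ is positive, and $L\rho=(\frac49-\frac14)\rho+o(1)>0$ for all four operators. The cylinder is diffeomorphic to $\bar\Omega$, so (3.6) gives four equivalent admissible operators on $\Omega$. ∎

## 6. Simply connected domains

On the unit disc we construct an operator that is not invariant under rotations, although its penalty is. Its transport field is generated by a radial profile, which we find first.

In this section $t=|z|^2$, $\sigma=1-t$, primes denote $d/dt$, and $a>0$ is a small parameter. Let $\mathcal W$ be the Banach algebra of real power series $\mu=\sum\mu_jt^j$ with $\sum2^j|\mu_j|<\infty$. Let $\mathcal W^2$ be the space with norm $\sum(j+2)^22^j|\mu_j|$. For $\mu\in\mathcal W^2$ define
$$m=\tfrac12+\sigma^2\mu,\qquad h=tm,\qquad \ell=t(1-h),\qquad e=\tfrac12-(1-t^2)\mu,\qquad \Sigma=1-h+m .$$
Notice that $1-h-m=\sigma e$. Put
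$$P=(1-h)z+m\bar z .$$
Differentiation gives
$$\partial P=\ell'+\bar z^2m',\qquad \bar\partial P=h'(1-z^2),\qquad \partial\bar\partial P=z\ell''+\bar zh'' .$$
Since $P-\bar P=\sigma e(z-\bar z)$, it follows that
$$(P-\bar P)\,\partial\bar\partial P-\partial P\,\bar\partial P=\alpha_1z^2+\alpha_2\bar z^2+\alpha_0, \tag{6.1}$$
where
$$\alpha_1=\sigma e\ell''+h'\ell',\qquad\alpha_2=-\sigma eh''-h'm',\qquad\alpha_0=\sigma et(h''-\ell'')-h'\ell'+t^2h'm' .$$

**Lemma 5.** *For small $a$ there exist $\mu\in\mathcal W^2$ and $\theta,\kappa\in\mathcal W$, all tending to zero with $a$, such that*
$$\alpha_1z^2+\alpha_2\bar z^2+\alpha_0-\theta\,(P-\bar P)^2=\kappa\,(1-a^2\bar P^2), \tag{6.2}$$
*except that $\kappa$ tends to $-\sigma^2/2$.*

*Proof.* From $\ell'+tm'=\sigma(e+h')$ we obtain
$$\alpha_0+t(\alpha_1+\alpha_2)=-\sigma^2h'(e+h'). \tag{6.3}$$
With $r=\sigma^2\mu$, expansion gives
$$\begin{aligned}\alpha_1-\alpha_2&=\tfrac12\big[t\sigma^2r''+\sigma(3-t)r'+2r\big]+\big[(tr)'((1-t^2)r)'-(1+t)r(t\sigma r)''\big],\\ -\alpha_2&=\tfrac12\big[\sigma(tr)''+r'\big]+\big[(tr)'r'-(1+t)r(tr)''\big].\end{aligned}$$
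Both brackets in the first line are divisible by $\sigma^3$, and both in the second by $\sigma^2$. More precisely,
$$\alpha_1-\alpha_2=\sigma^3\big(\tfrac12\mathcal H\mu+\mathcal R(\mu)\big),\qquad \alpha_2=\sigma^2\mathcal P(\mu),$$
where
$$\mathcal H\mu=t(1-t)\mu''+(3-5t)\mu'-4\mu .$$
Here $\mathcal R$ and $\mathcal P$ are polynomials in $t,\mu,\mu',\mu''$, with $\mathcal R$ quadratic in $\mu$ and $\mathcal P(0)=0$.

We have $\mathcal Ht^j=-(j+2)^2t^j+j(j+2)t^{j-1}$. The first term defines an isometry of $\mathcal W^2$ onto $\mathcal W$, and the second has norm at most $1/2$. Hence $\mathcal H:\mathcal W^2\to\mathcal W$ is an isomorphism. By the implicit function theorem, the equation
$$\tfrac12\mathcal H\mu+\mathcal R(\mu)=-a^2\,\frac{e\,h'(e+h')\,\Sigma}{1-a^2t\Sigma^2} \tag{6.4}$$
has a solution $\mu\in\mathcal W^2$ that tends to zero with $a$. Set
$$\kappa=-\frac{\sigma^2h'(e+h')}{1-a^2t\Sigma^2},\qquad \theta=\frac{\alpha_2+a^2\kappa(1-h)^2}{\sigma^2e^2}.$$
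The factors $\sigma^2$ cancel in $\theta$. So $\theta\in\mathcal W$, $\theta\to0$, and $\kappa\to-\sigma^2/2$.

It remains to compare the coefficients of $\bar z^2$, $z^2$, and $1$ in (6.2). The definition of $\theta$ says that
$$\alpha_2-\theta\sigma^2e^2=-a^2\kappa(1-h)^2 .$$
Equation (6.4) says that $\alpha_1-\alpha_2=a^2\kappa\sigma e\Sigma=a^2\kappa((1-h)^2-m^2)$, so that
$$\alpha_1-\theta\sigma^2e^2=-a^2\kappa m^2 .$$
These two relations and (6.3) give
$$\alpha_0+2t\theta\sigma^2e^2=\kappa\big(1-2a^2tm(1-h)\big).$$
These are the three required identities. ∎

**Theorem 3.** *Under Assumption 1, let $\Omega\subset\mathbb R^2$ be simply connected. There is a smooth family of distinct, mutually equivalent admissible operators on $\Omega$, parametrized by a circle.*

*Proof.* We work on the unit disc with $K=I$. With the functions of Lemma 5, put $w=1-aP$, $Y=(h')^{-1/2}$, and
$$b=4\bar\partial\log(Yw),\qquad T=16\big(\partial\bar\partial\log Y+\theta\big),\qquad c=\tfrac14(T-|b|^2).$$
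For small $a$ these functions are smooth on the closed disc, and $b$ and $c$ tend uniformly to zero with $a$. The function $T$ is real and radial. We check that the other invariants are unchanged by rotations.

*The normal component.* We have $b=4zY'/Y-4ah'(1-z^2)/w$. On $|z|=1$, $w$ is real and $\bar z(1-z^2)$ is imaginary. Hence $b\cdot\nu=\operatorname{Re}(\bar zb)=4Y'(1)/Y(1)$ is constant.

*The invariant $Q$.* By (4.2), $Q=16\,\bar\partial^2(Yw)/(Yw)$. For $z\neq0$,
$$Yw=(1-az)\,Y-a(z^{-1}-z)\,hY,$$
and the coefficients of $Y$ and $hY$ are holomorphic. Since $h''Y+2h'Y'=0$, we have $(hY)''=hY''$. Therefore $Q=16z^2Y''/Y$, which is invariant under the rotation law $Q(z)\mapsto e^{2i\vartheta}Q(e^{-i\vartheta}z)$.

*The invariant $E$.* Let $\mathcal B$ be the ring of polynomials in $z,\bar z$ with coefficients analytic in $|t|<2$. It is closed under $\partial$, $\bar\partial$, and conjugation. Modulo $\bar w$ we have $w\equiv-a(P-\bar P)$. By (6.1) and (6.2),
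$$w\,\partial\bar\partial w-\partial w\,\bar\partial w-\theta w^2\equiv a^2\kappa(1-a^2\bar P^2)\equiv0\pmod{\bar w}.$$
The left-hand side equals $w^2(\partial b-T/4)/4$. Hence $F=\overline{\partial b}-T/4$ belongs to $w\bar w^{-2}\mathcal B$. Since $wb\in\mathcal B$, we get $Fb\in\bar w^{-2}\mathcal B$.

Using $\bar\partial\bar Q=4\partial\overline{\partial b}+2\bar b\,\overline{\partial b}$, we rewrite (4.3) as
$$E(b)=\partial(Fb)+\tfrac12Fb\,\bar b+\tfrac14\bar b\,\partial Q-\tfrac14\bar\partial(T\bar b).$$
Thus $E(b)\in\bar w^{-3}\mathcal B$. Since $E(b)$ is real, also $E(b)\in w^{-3}\mathcal B$.

Fix $t\in(0,1)$ and substitute $\bar z=t/z$. On the circle $|z|^2=t$, $E(b)$ then agrees with a rational function of $z$. Its poles in $\mathbb C\setminus\{0\}$ can only be common zeros of
$$w=1-a(1-h)z-amt/z\qquad\text{and}\qquad\bar w=1-amz-a(1-h)t/z .$$
The difference of these two functions is $-a\sigma e(z-t/z)$, which vanishes only at $z=\pm\sqrt t$. Those points lie on the circle, where $w\ne0$. So there are no poles in $\mathbb C\setminus\{0\}$.

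The rational functions $w$ and $\bar w$ have simple poles at both $0$ and $\infty$. The operators $z\partial$ and $\bar z\bar\partial$ preserve the class of functions $A_0(t)+A_1(t)z+A_2(t)\bar z$. It follows that $\bar zb$ and $t\,\partial b=z\partial(\bar zb)$, as well as their conjugates, extend to rational functions bounded at $0$ and $\infty$. By (4.3), $E(b)$ is a polynomial in these four quantities with coefficients depending only on $t$. Liouville's theorem shows that $E(b)$ is constant on the circle. So $E(b)$ is radial.

By Lemmas 2 and 4, the operators $L_\vartheta$ with coefficients $e^{i\vartheta}b(e^{-i\vartheta}z)$ and $c(e^{-i\vartheta}z)$ are all equivalent. They are distinct for $\vartheta\in\mathbb R/2\pi\mathbb Z$, because $b(0)=-4ah'(0)\ne0$. Finally, $\rho=2-|z|^2$ satisfies $L_\vartheta\rho=4+o(1)>0$. Formula (3.6) transfers the family to admissible operators on $\Omega$. ∎

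Theorems 1(a), 2, and 3 solve Problem 1 in the plane.

## 7. Three dimensional domains

In three dimensions the planar argument is applied on the boundary, and the equation propagates the conclusion inward.

**Theorem 4.** *Under Assumption 1, let $\Omega\subset\mathbb R^3$. If a component of $\partial\Omega$ has genus at least two, equivalent operators are equal. If $\bar\Omega$ admits a nontrivial smooth circle action, there are distinct equivalent admissible operators. In particular, on a handlebody the estimator always determines the operator if and only if the genus is at least two.*

*Proof.* The second assertion is Example 1. The third follows from the first two, since the ball and the solid torus admit circle actions.

For the first assertion, let $\beta$ be any smooth solution of (3.5), with any smooth $\eta$, and let $\Gamma$ be a boundary component of genus at least two. Since $\beta$ is tangent to $\Gamma$, the pullback of (3.5) to $\Gamma$ is an equation of the same form. In local isothermal coordinates it becomes (4.1). Hence either $\beta$ vanishes on $\Gamma$, or its zeros on $\Gamma$ are isolated and have positive index. The Euler characteristic of $\Gamma$ is negative, so the Poincaré–Hopf theorem excludes the second possibility.

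Let $\nabla$ now denote the Levi-Civita connection of $g$, and let $\nu$ be the unit conormal. On $\Gamma$ we have $\nabla\beta^\flat=\nu\otimes\xi$ for some covector $\xi$, and (3.5) gives $\nu\otimes\xi+\xi\otimes\nu=\varphi g$. The left-hand side has rank at most two, so $\varphi=0$ and $\xi=0$. The same argument, applied to the normal derivative of (3.5), gives $\partial_\nu\varphi=0$. Thus $\beta$, $\nabla\beta$, $\varphi$, and $\nabla\varphi$ all vanish on $\Gamma$.

Put $B_{ij}=\nabla_i\beta_j+\nabla_j\beta_i$, so that $B=\mathcal L_\beta g$. Commuting derivatives gives, modulo terms linear in $\beta$ and $\nabla\beta$,
$$\begin{aligned}2\nabla_k\nabla_i\beta_j&\equiv\nabla_kB_{ij}+\nabla_iB_{jk}-\nabla_jB_{ki},\\ 0&\equiv\nabla^k\nabla_iB_{jk}+\nabla^k\nabla_jB_{ik}-\Delta_g B_{ij}-\nabla_i\nabla_j\operatorname{tr}_gB .\end{aligned}$$
Insert (3.5). The first relation expresses $\nabla^2\beta$ linearly in terms of $\beta$, $\nabla\beta$, and $\nabla\varphi$. The second then does the same for $\nabla^2\varphi+(\Delta_g\varphi)g$ and, after taking the trace, for $\nabla^2\varphi$.

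Consequently $(\beta,\nabla\beta,\varphi,\nabla\varphi)$ satisfies a homogeneous linear differential equation along every smooth curve in $\bar\Omega$. It vanishes on $\Gamma$, so it vanishes everywhere. ∎

## 8. Stability

Exact uniqueness would be of little use if very different operators could have almost the same kernel. We now exclude this under a priori smoothness bounds.

**Theorem 5.** *Under Assumption 1, suppose that $d=2$ and $\Omega$ has at least two holes, or that $d=3$ and a boundary component has genus at least two. Let $\mathcal A$ be a uniformly elliptic family of admissible operators whose coefficients are bounded in $C^l(\bar\Omega)$ for every $l$. For each $\theta\in(0,1)$ there is a constant $C$ such that, for all $L_1,L_2\in\mathcal A$,*
$$\|K_1-K_2\|_\infty+\|b_1-b_2\|_\infty+\|c_1-c_2\|_\infty\le C\,\|G_{L_1}-G_{L_2}\|_{L^2(\Omega\times\Omega)}^{\theta}.$$

*Proof.* We may take $\mathcal A$ closed, hence compact in $C^\infty$. The elliptic estimates for $L$ and $L^*$ are then uniform on $\mathcal A$. Let $\varepsilon$ be the norm on the right-hand side.

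Call a function depending on $(L_1,L_2)$ *small* if each of its $C^l$-norms is $O(\varepsilon^\theta)$ for every $\theta<1$. By interpolation, a function bounded in $C^\infty$ is small as soon as its $L^2$-norm is $O(\varepsilon^\theta)$ for every $\theta<1$. Fix a smooth defining function $\varrho$ for $\partial\Omega$. If $\varrho v$ is small, so is $v$, because $\|v\|_{C^l}\le C\|\varrho v\|_{C^{l+1}}$.

Put $M_j=L_j^*L_j$ and $\mathcal G_j=L_j^{-1}(L_j^*)^{-1}$. Let $f$ be bounded in $C^\infty$, with $f=L_1f=0$ on $\partial\Omega$. Then $f=\mathcal G_1M_1f$. With $f_2=\mathcal G_2M_1f$, the difference $f-f_2=(\mathcal G_1-\mathcal G_2)M_1f$ is small. Therefore
$$(M_2-M_1)f=M_2(f-f_2)\qquad\text{and}\qquad (L_2-L_1)f\big|_{\partial\Omega}=L_2(f-f_2)\big|_{\partial\Omega} \tag{8.1}$$
are small.

First take for $f$ the products of $\varrho^3$ with monomials of degree at most four. Induction on the degree shows that the coefficients of the operator $(M_2-M_1)\circ\varrho^3$ are small. Descending induction on the order, dividing by $\varrho^3$ at each step, shows the same for $M_2-M_1$. By (3.4), $K_1-K_2$ is small, and then so is $S_1-S_2$.

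Next take $f=\varrho+v\varrho^2$, where $v$ is bounded in $C^\infty$ and equals $L_1\varrho/(2K_1\nabla\varrho\cdot\nabla\varrho)$ on $\partial\Omega$. Then $L_1f=0$ on $\partial\Omega$, and (8.1) shows that $\beta\cdot\nu$ is small, where $\beta=b_1-b_2$.

Let $g=K_1^{-1}$ and $\eta=(b_1+b_2)/2$. Let $\mathcal D\beta$ be the trace-free part of the left-hand side of the equation in (3.5). By (3.1), $\mathcal D\beta$ is small. After subtracting a small field from $\beta$, we may assume that it is tangent to $\partial\Omega$.

For tangent fields, the classical integral formula [16] reads
$$\tfrac12\int_\Omega|(\mathcal L_\beta g)_0|^2=\int_\Omega\Big(|\nabla\beta|^2+\big(1-\tfrac2d\big)(\operatorname{div}_g\beta)^2-\operatorname{Ric}(\beta,\beta)\Big)+\int_{\partial\Omega}g(\nabla_\beta\beta,\nu).$$
Here the subscript $0$ denotes the trace-free part, and all quantities refer to $g$. The boundary integrand is a second fundamental form and involves no derivatives of $\beta$. Hence
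$$\|\beta\|_{H^1}\le C\big(\|\mathcal D\beta\|+\|\beta\|\big).$$

This coercivity and elliptic regularity show that tangent $H^1$ solutions of $\mathcal D\beta=0$ are smooth on $\bar\Omega$. They vanish by Lemma 3 or by the proof of Theorem 4. Rellich's compactness theorem then gives $\|\beta\|_{H^1}\le C\|\mathcal D\beta\|$. The constant is uniform, because $\mathcal D$ depends continuously, in operator norm, on $(g,\eta)$, which ranges over a compact set.

Thus $b_1-b_2$ is small. By (3.1), so is $c_1-c_2$. ∎

**Remark 3.** Suppose that $R$ independent realizations of the centered Gaussian field with covariance $G_L$, $L\in\mathcal A$, are observed on all of $\Omega$. The empirical covariance has mean square error $O(1/R)$ in $L^2(\Omega\times\Omega)$. Under the hypotheses of Theorem 5, minimum distance estimation over the closure of $\mathcal A$ therefore recovers $K$, $b$, and $c$ in the uniform norm at the rate $O_P(R^{-\theta/2})$. This does not concern estimation from a single realization, which is obstructed already for self-adjoint operators [5].

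## 9. Conclusion and future work

For smooth coefficients and Dirichlet conditions on a smooth planar domain, the largest number of admissible operators sharing one SR-PDE estimator is infinite, four, or one, according to whether the domain has zero, one, or at least two holes. On the first two kinds of domain, a fitted transport field need not be the only one that explains the smoother. Theorem 1 gives additional information that removes the ambiguity. For instance, if all candidate transport fields vanish on the boundary, the operator is determined on every smooth planar domain.

Three questions remain open. Theorem 4 does not cover domains whose boundary consists of spheres and tori and which admit no circle action, such as a ball with a figure-eight tunnel. We do not know whether a class on the disc can contain a two-parameter family. Finally, our results concern the exact estimator. It would be useful to know whether the mixed finite element estimator of [3], on a fixed mesh, separates equivalent operators, which it could do only through its discretization error.
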